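\documentclass[11pt]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amssymb,mathrsfs,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CD}{\mathscr{C}}
\newcommand{\D}{\,\mathrm{d}}

\title[Exponential dimensional dependence: an elementary proof]{An elementary proof of exponential dimensional dependence in the Hermite method of moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Basse-O'Connor and Kramer-Bang showed that the Gaussian approximation of a test statistic built from $d$ Hermite moments and $n$ observations has an error of order $2^{3d/2}n^{-1/2}$, up to powers of $d$. Their proof uses Malliavin calculus, hypercontractivity and a multivariate Berry--Esseen theorem. We derive both the upper and the lower bound from Lindeberg's replacement identity, using none of these tools. We also correct the numerical constant in the lower bound, whose stated value is false for the Kolmogorov--Smirnov distance.
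\end{abstract}

\maketitle

\section{Introduction}

A moment test for normality compares sample averages of polynomials with their Gaussian expectations. Let $\phi$ be the standard normal density, $H_q=(-1)^q\phi^{(q)}/\phi$ the Hermite polynomials, and $h_q=H_q/\sqrt{q!}$ their orthonormal versions. For i.i.d.\ $\mathcal N(0,1)$ observations $G_1,G_2,\ldots$, the Hermite test of order $d$ is based on
\begin{equation}\label{eq:S}
\bm S_n=\frac{\bm T_n}{\sqrt n},\qquad\text{where}\quad \bm T_n=\sum_{k=1}^n\big(h_1(G_k),\ldots,h_d(G_k)\big)^\top .
\end{equation}
The test is calibrated with the limit $\bm Z\sim\mathcal N_d(\bm 0,\bm I_d)$ of $\bm S_n$, so its reliability depends on the distance between the two laws.

Basse-O'Connor and Kramer-Bang \cite[Thm~2.1]{BK} showed that this distance is exponential in $d$. For the Kolmogorov--Smirnov distance and the convex distance, they state the upper bound $Cd^{3/4}2^{3d/2}n^{-1/2}$ and, for $d\ge2$ and large $n$, the lower bound $cd^{-3/4}2^{3d/2}n^{-1/2}$, where
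\begin{equation}\label{eq:constants}
C=\frac{58\cdot2^{3/2}}{2^{3/2}-1}=89.7\ldots,\qquad c=(8e\pi^3)^{-1/4}2^{-3/2}=0.06938\ldots
\end{equation}
We give a short proof of their theorem from first principles. One change to the statement is unavoidable: the value of $c$ is too large, as we prove in Proposition~\ref{prop:c}.

\subsection{Malliavin calculus vs.\ Lindeberg replacement}
The only earlier proof known to us is the one in \cite{BK}. Its lower bound writes a coordinate of $\bm S_n$ as a multiple Wiener--It\^o integral and computes Malliavin derivatives and iterated contractions, in order to apply the exact asymptotics of Nourdin and Peccati \cite[Thm~3.1 \& Prop.~3.6]{NP}. Its upper bound combines hypercontractivity with Rai\v c's Berry--Esseen theorem \cite{Raic}, which in turn rests on Stein's method and on bounds for the Gaussian perimeter of convex sets.

Here both bounds come from the telescoping identity \eqref{eq:L}. Letting $n\to\infty$ in it gives the lower bound, since the third moment of an even $h_q$ is a power of a central binomial coefficient. Induction on $n$ in the same identity gives the upper bound. One integration by parts bounds the third moments by a geometric sequence, so the coordinates can be smoothed at geometrically decreasing scales. The only geometry then needed is that a line meets a convex set in an interval.

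The ingredients have a long history. The identity is Lindeberg's \cite{Lin}, and its use with Gaussian smoothing and induction goes back to Bergstr\"om \cite{Ber} and Sazonov \cite{Saz}. Lemma~\ref{lem:lower} is the easy half of the one-term Edgeworth expansion, and Lemma~\ref{lem:smooth} is a version for boxes of the classical smoothing inequality; see \cite{BR} for both. Direction-dependent smoothing and estimates along sections appear in the recent work of Ling \cite[Lem.~3.1]{Ling} and Zhilova \cite[Sec.~2]{Zhi} on Berry--Esseen bounds with absolute constants. What we add is the observation that, for Hermite moments, explicit scales make these arguments very short.

Section~\ref{sec:main} states the theorem and discusses the constant $c$. Section~\ref{sec:prelim} contains the moment computation and Lindeberg's identity. The theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:proofc} concerns only the value of $c$ and is not used in that proof.

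\section{Main Result}\label{sec:main}
Let $\K$ be the class of sets $\prod_{i=1}^d(-\infty,b_i)$ with $b_i\in[-\infty,\infty]$, and let $\CD$ be the class of convex Borel subsets of $\R^d$. For $M\in\{\K,\CD\}$, put
\[
d_M(\bm S_n,\bm Z)=\sup_{A\in M}|\p(\bm S_n\in A)-\p(\bm Z\in A)|.
\]
Both classes are invariant under translations, and $d_\K\le d_\CD$.

\begin{theorem}\label{thm:main}
Let $\bm S_n$ be as in \eqref{eq:S}, $\bm Z\sim\mathcal N_d(\bm 0,\bm I_d)$ and $M\in\{\K,\CD\}$.

\noindent\underline{Upper bound:} For all $n,d\in\N$,
\begin{equation}\label{eq:upper}
d_M(\bm S_n,\bm Z)\le 88\,d^{1/2}\,2^{3d/2}\,n^{-1/2}.
\end{equation}

\noindent\underline{Lower bound:} For every $d\ge2$ there is an $N_d\in\N$ such that, for all $n\ge N_d$,
\begin{equation}\label{eq:lower}
d_M(\bm S_n,\bm Z)\ge \tfrac1{72}\,d^{-3/4}\,2^{3d/2}\,n^{-1/2}.
\end{equation}
\end{theorem}

Since $88d^{1/2}<Cd^{3/4}$, inequality \eqref{eq:upper} contains the upper bound of \cite{BK}.

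\begin{remark}
Write $\bm X=\bm T_1$. A reader who accepts Rai\v c's bound
\[
d_\CD(\bm S_n,\bm Z)\le(42d^{1/4}+16)\,\E\|\bm X\|^3\,n^{-1/2}
\]
from \cite[Thm~1.1]{Raic}, as is done in \cite{BK}, may skip Lemma~\ref{lem:smooth} and the induction. Indeed, Lemma~\ref{lem:moments}(a) gives $\E\|\bm X\|^3\le\sqrt d\sum_{q=1}^d2^{3q/2}$, and the upper bound of \cite{BK} follows. The theorems of \cite{Ling,Zhi} even remove the factor $d^{1/2}$ from \eqref{eq:upper}, with a different constant, because $\E\|\bm X\|^3\le2^{3(d+1)/2}$ by the same lemma and Minkowski's inequality. Our proof uses none of these three theorems.
\end{remark}

\subsection{The constant in the lower bound}
The proof of \cite[Lem.~4.1]{BK} applies \cite[Eq.~(3.1)]{NP} with the factor $3/\sqrt{2\pi}$, which is then bounded below by $1$. The factor in \cite{NP} is $1/(3\sqrt{2\pi})$. With this repair, the constant in \cite{BK} becomes $c/(3\sqrt{2\pi})<1/108$, so \eqref{eq:lower} contains the corrected lower bound. The next result shows that the statement itself needs correcting, although for the convex distance alone the stated value can essentially be kept.

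\begin{proposition}\label{prop:c}
Let $c$ be as in \eqref{eq:constants}.

\noindent{\rm(a)} For $d=2$,
\[
\limsup_{n\to\infty}\sqrt n\,d_\K(\bm S_n,\bm Z)<0.26<0.33<cd^{-3/4}2^{3d/2}.
\]
Hence \eqref{eq:lower} is false for $M=\K$ if $1/72$ is replaced by $c$.

\noindent{\rm(b)} For $M=\CD$, one may replace $1/72$ in \eqref{eq:lower} by $c$ if $d\ne3$, and by $0.98c$ if $d=3$.
\end{proposition}

We do not know whether the factor $0.98$ can be removed.

\section{Preliminaries}\label{sec:prelim}
Throughout, $G\sim\mathcal N(0,1)$ and $\bm X=(h_1(G),\ldots,h_d(G))^\top$. The vectors $\bm Y$ and $\bm Z$ are standard Gaussian in $\R^d$, and $\tau$ has density $3(1-t)^2$ on $[0,1]$. The variables $G,\bm Y,\bm Z,\tau,G_1,G_2,\ldots$ are independent. Inside moments we abbreviate $h_q(G)$ to $h_q$.

The following facts are classical. We prove (a) by the usual integration by parts for Ornstein--Uhlenbeck eigenfunctions; sharp asymptotics can be found in \cite{LC}.

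\begin{lemma}\label{lem:moments}
{\rm(a)} For $q\ge1$, we have $\E|h_q|^3\le2^{3q/2}/\sqrt\pi$.

\noindent{\rm(b)} For even $q\ge2$, we have $\kappa_q:=\E[h_q^3]=\binom q{q/2}^{3/2}\ge(2q)^{-3/4}2^{3q/2}$.
\end{lemma}

\begin{proof}
(a) Since $\sqrt q\,h_q\phi=-(h_{q-1}\phi)'$ and $(|h_q|h_q)'=2\sqrt q\,|h_q|h_{q-1}$, integration by parts and H\"older's inequality give
\[
\|h_q\|_3^3=2\,\E\big[|h_q|h_{q-1}^2\big]\le2\|h_q\|_3\|h_{q-1}\|_3^2 .
\]
Thus $\|h_q\|_3\le\sqrt2\|h_{q-1}\|_3$, and it remains to note that $\E|G|^3=2^{3/2}/\sqrt\pi$.

(b) We have $e^{tG-t^2/2}=\sum_qh_q(G)t^q/\sqrt{q!}$. The product of three such exponentials, with parameters $t,u,v$, has mean $e^{tu+uv+vt}$. Comparing coefficients, for an integer $s\ge\max(i,j,k)$,
\begin{equation}\label{eq:triple}
\E[h_ih_jh_k]=\frac{\sqrt{i!\,j!\,k!}}{(s-i)!\,(s-j)!\,(s-k)!}\qquad\text{if }i+j+k=2s.
\end{equation}
Taking $i=j=k=q$ gives the formula for $\kappa_q$. The inequality holds because $\sqrt m\binom{2m}m4^{-m}$ equals $1/2$ at $m=1$ and has consecutive ratios $(2m+1)/(2\sqrt{m(m+1)})\ge1$.
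\end{proof}

Let $f:\R^d\to\R$ be smooth and bounded with bounded derivatives, and let $\partial_v=\sum_qv_q\partial_q$. Taylor's formula reads
\[
f(w+v)=f(w)+\partial_vf(w)+\tfrac12\partial_v^2f(w)+\tfrac16\E\,\partial_v^3f(w+\tau v).
\]
For $1\le k\le n$, set $\bm W_k=\bm T_{n-k}+\sqrt{k-1}\,\bm Z$, where $\bm T_0=\bm 0$. The differences $\E f(\bm W_k+\bm X)-\E f(\bm W_k+\bm Y)$ telescope. Since $\bm X$ and $\bm Y$ have the same mean and covariance, we obtain \emph{Lindeberg's identity}
\begin{equation}\label{eq:L}
\E f(\bm T_n)-\E f(\sqrt n\bm Z)=\frac16\sum_{k=1}^n\E\Big[\partial_{\bm X}^3f(\bm W_k+\tau\bm X)-\partial_{\bm Y}^3f(\bm W_k+\tau\bm Y)\Big].
\end{equation}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Each bound needs one lemma. Let $\phi_d$ be the density of $\bm Z$.

\begin{lemma}\label{lem:lower}
For $M\in\{\K,\CD\}$ and $A\in M$,
\[
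\liminf_{n\to\infty}\sqrt n\,d_M(\bm S_n,\bm Z)\ge|\Lambda(A)|,\qquad\text{where}\quad\Lambda(A)=\frac16\int_A\E\big[\partial_{\bm X}^3\phi_d(z)\big]\D z.
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and let $f(x)=\p(x+\varepsilon\bm Y\in A)$. This is an average of indicators of translates of $A$, so $|\E f(\bm S_n)-\E f(\bm Z)|\le d_M(\bm S_n,\bm Z)$. Let $J$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. Applying \eqref{eq:L} to $f(\cdot/\sqrt n)$ gives
\[
\sqrt n\big(\E f(\bm S_n)-\E f(\bm Z)\big)=\frac16\E\bigg[(\partial_{\bm X}^3f)\Big(\frac{\bm W_J+\tau\bm X}{\sqrt n}\Big)-(\partial_{\bm Y}^3f)\Big(\frac{\bm W_J+\tau\bm Y}{\sqrt n}\Big)\bigg].
\]
The characteristic function of $\bm X/\sqrt n$ at a fixed $t$ is $e^{-\|t\|^2/(2n)}+o(1/n)$. Hence that of $\bm W_k/\sqrt n$ tends to $e^{-\|t\|^2/2}$ uniformly in $k$, and $\bm W_J/\sqrt n\to\bm Z$ in law. Condition on $(\bm X,\bm Y,\tau)$ and use dominated convergence. The limit of the $\bm Y$-term vanishes by symmetry, so the right-hand side tends to
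\[
\frac16\E\big[\partial_{\bm X}^3f(\bm Z)\big]=-\frac16\int_A\E\big[\partial_{\bm X}^3p_\varepsilon(z)\big]\D z,
\]
where $p_\varepsilon$ is the density of $\mathcal N_d(\bm 0,(1+\varepsilon^2)\bm I_d)$. Now let $\varepsilon\to0$.
\end{proof}

For $n\ge0$, put $\nu_n(A)=\p(\bm T_n\in A)-\p(\sqrt n\bm Z\in A)$ and $\Delta_n=\sup_{A\in\CD}|\nu_n(A)|$. Thus $\Delta_0=0$, and $\Delta_n=d_\CD(\bm S_n,\bm Z)$ for $n\ge1$.

\begin{lemma}\label{lem:smooth}
Let $\bm U$ be a random vector, $B=\prod_{q=1}^d[-r_q,r_q]$ and $p=\p(\bm U\notin B)$. For $n\ge1$,
\[
(1-2p)\Delta_n\le D+\eta,\qquad\text{where}\quad D=\sup_{A\in\CD}|\E\,\nu_n(A-\bm U)|,\quad\eta=\sum_{q=1}^d\frac{2r_q}{\sqrt{2\pi n}}.
\]
\end{lemma}

\begin{proof}
By inner regularity, $\Delta_n$ is a supremum over compact convex sets $A$. For such a set, $A^+=A+B$ and $A^-=\{x:x+B\subset A\}$ are compact and convex. If $u\in B$, then
\[
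A^--u=\{x:x+(B+u)\subset A\}\ \subset\ A\ \subset\ A+(B-u)=A^+-u .
\]
Each box $B\pm u$ is a sum of $d$ segments containing the origin, the $q$th of which has length $2r_q$ and lies on the $q$th axis. So $A^\pm-u$ is obtained from $A$ in $d$ steps. In step $q$, every section parallel to the $q$th axis is an interval whose length changes by at most $2r_q$. By Fubini's theorem, this changes the probability under the law of $\sqrt n\bm Z$ by at most $2r_q/\sqrt{2\pi n}$. Together with the inclusions, this gives
\[
\pm\nu_n(A^\pm-u)\ge\pm\nu_n(A)-\eta\qquad\text{for }u\in B.
\]
For $u\notin B$ the left-hand side is at least $-\Delta_n$. Averaging over $u=\bm U$ yields $D\ge(1-p)|\nu_n(A)|-\eta-p\Delta_n$. Take the supremum over $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} Let $q$ be the even member of $\{d-1,d\}$, and apply Lemma~\ref{lem:lower} to $A=\{z:z_q<0\}\in\K$. In $\Lambda(A)$, every term with a derivative in a variable other than $z_q$ integrates to zero. Hence, by Lemma~\ref{lem:moments}(b),
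\[
|\Lambda(A)|=\frac{\kappa_q|\phi''(0)|}6=\frac{\kappa_q}{6\sqrt{2\pi}}\ge\frac{(2d)^{-3/4}2^{3(d-1)/2}}{6\sqrt{2\pi}}>\frac{d^{-3/4}2^{3d/2}}{72}.
\]
The last inequality is strict, so \eqref{eq:lower} holds for all large $n$.

\smallskip
\emph{Upper bound.} Let $L=\sqrt d\,2^{3d/2}$. We show by induction that $\Delta_n\le88L/\sqrt{n+1}$. This is trivial for $n<50$. Let $n\ge50$, and assume the claim for all smaller indices.

Set $a_q=8L2^{q-d}\ge16$, and let $g_k$ be the centred Gaussian density on $\R^d$ with covariance $\operatorname{diag}(a_q^2+k)$. We apply Lemma~\ref{lem:smooth} with $\bm U$ of density $g_1$ and with $r_q=(d-q+2)(a_q^2+1)^{1/2}$. Then
\begin{equation}\label{eq:eta}
p\le\sum_{j\ge2}\p(|G|>j)<0.05,\qquad \sqrt n\,\eta\le\frac{2\cdot1.01\cdot8L}{\sqrt{2\pi}}\sum_{j\ge0}\frac{j+2}{2^j}<39L.
\end{equation}

To bound $D$, fix $A\in\CD$ and let $f(x)=\p(x+\bm U\in A)$, so that $\E\,\nu_n(A-\bm U)$ is the left-hand side of \eqref{eq:L}. Splitting the law of $\bm T_{n-k}$ into the law of $\sqrt{n-k}\,\bm Z$ and $\nu_{n-k}$ gives
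\[
\E f(\bm W_k+y)=\int_Ag_n(u-y)\D u+\int_{\R^d}\nu_{n-k}(A-u)\,g_k(u-y)\D u .
\]
Differentiating in $y$, we get, for all $v,y\in\R^d$,
\[
|\E\,\partial_v^3f(\bm W_k+y)|\le\|\partial_v^3g_n\|_{L^1}+\Delta_{n-k}\|\partial_v^3g_k\|_{L^1}.
\]
A linear change of variables, followed by $\E|H_3(G)|\le\sqrt6$ and H\"older's inequality, shows that
\[
\|\partial_v^3g_k\|_{L^1}=\E|H_3(G)|\bigg(\sum_{q=1}^d\frac{v_q^2}{a_q^2+k}\bigg)^{3/2}\le\sqrt{6d}\sum_{q=1}^d\frac{|v_q|^3}{(a_q^2+k)^{3/2}}.
\]
Insert these bounds in \eqref{eq:L}, conditionally on $(\bm X,\bm Y,\tau)$. By Lemma~\ref{lem:moments}(a), both $\E|X_q|^3$ and $\E|Y_q|^3$ are at most $2^{3q/2}/\sqrt\pi$. Since $\sqrt6/(3\sqrt\pi)<1/2$,
\[
D\le\frac{\sqrt d}2\sum_{q=1}^d2^{3q/2}\bigg(\frac1{\sqrt n}+\sum_{k=1}^n\frac{\Delta_{n-k}}{(a_q^2+k)^{3/2}}\bigg).
\]
By the induction hypothesis, $\Delta_{n-k}\le88L(n-t)^{-1/2}$ for $k-1<t<k$. The inner sum is therefore at most
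\[
88L\int_0^n\frac{\mathrm dt}{(n-t)^{1/2}(a_q^2+t)^{3/2}}=\frac{176L\sqrt n}{a_q(a_q^2+n)}\le\frac{22\cdot2^{d-q}}{\sqrt n}.
\]
Consequently,
\[
\sqrt n\,D\le\frac L2\sum_{j\ge0}\big(2^{-3j/2}+22\cdot2^{-j/2}\big)<39L.
\]
Lemma~\ref{lem:smooth} and \eqref{eq:eta} now give $0.9\Delta_n\le78L/\sqrt n$. As $n\ge50$, it follows that $\Delta_n\le87L/\sqrt n\le88L/\sqrt{n+1}$. This completes the induction and proves \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:c}}\label{sec:proofc}

\begin{proof}[Proof of part {\rm(a)}]
For this counterexample only, we quote the Edgeworth expansion over convex sets \cite[Thm~20.1 and its corollaries]{BR}. It states that if $\bm X$ is centred, has identity covariance and finite third moments, and satisfies Cram\'er's condition $\limsup_{\|t\|\to\infty}|\E e^{i\langle t,\bm X\rangle}|<1$, then
\[
\sup_{A\in\CD}\big|\sqrt n\big(\p(\bm S_n\in A)-\p(\bm Z\in A)\big)+\Lambda(A)\big|\longrightarrow0.
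\]
For $d=2$ the condition holds, because
\[
|\E e^{i(sX_1+tX_2)}|=(1+2t^2)^{-1/4}\exp\big(-s^2/(2+4t^2)\big)
\]
vanishes at infinity. The non-zero third moments are $\E[X_1^2X_2]=\sqrt2$ and $\E[X_2^3]=2\sqrt2$. So, for $A=(-\infty,b_1)\times(-\infty,b_2)$,
\[
|\Lambda(A)|=\frac{\sqrt2}6\big|3\phi'(b_1)\phi(b_2)+2\,\p(G<b_1)\phi''(b_2)\big|\le\frac{\sqrt2}6\phi(0)\big(3\phi(1)+2\big)=0.256\ldots
\]
On the other hand, $c\,2^{-3/4}2^3=(e\pi^3)^{-1/4}=0.33003\ldots$
\end{proof}

\begin{proof}[Proof of part {\rm(b)}]
We apply Lemma~\ref{lem:lower} to cylinders over planar sets. Let $q=2m$ be the even member of $\{d-1,d\}$. Take a unit vector $u\in\R^d$ supported on odd indices, and put $b=3\E[\langle u,\bm X\rangle^2X_q]/\kappa_q$. By parity, $\E[\langle u,\bm X\rangle^3]=\E[\langle u,\bm X\rangle X_q^2]=0$. Hence, for a convex set $E=\{(x,y):x\in I,\ y_-(x)\le y\le y_+(x)\}$, the cylinder $A=\{z:(\langle u,z\rangle,z_q)\in E\}$ satisfies $\Lambda(A)=\kappa_qV/6$, where
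\[
V=\iint_E\big(b\phi''(x)\phi'(y)+\phi(x)\phi'''(y)\big)\D y\D x=\int_I\big(F(x,y_-(x))-F(x,y_+(x))\big)\D x
\]
and $F(x,y)=\big(b(1-x^2)+1-y^2\big)\phi(x)\phi(y)$.

\smallskip
\emph{Even $d$.} Let $u$ be the basis vector $e_{q-1}$, so that $b=3/2$ by \eqref{eq:triple}. The half-ellipse $E=\{y\ge0,\ 3x^2+2y^2\le9\}$ gives
\[
V=\frac1{2\pi}\int_0^{\sqrt3}\Big((5-3x^2)e^{-x^2/2}+4e^{(x^2-9)/4}\Big)\D x=0.7034\ldots>0.7001\ldots=6\cdot2^{3/4}c.
\]
By Lemma~\ref{lem:moments}(b), $\Lambda(A)>cd^{-3/4}2^{3d/2}$.

\smallskip
\emph{Odd $d$.} Let $u=(2e_{q+1}+e_{q-1})/\sqrt5$. By \eqref{eq:triple},
\[
b=b_m=\frac{12}5\cdot\frac{2m+1+\sqrt{m(m+1/2)}}{m+1}+\frac3{10}.
\]
This sequence increases, with $b_1>5.36$, $b_2>6$ and $b_3>6.4$. Take the triangle
\[
E=\{6x+8y\ge-1,\quad 7y-24x\le35,\quad 8x+6y\le17\}.
\]
Parametrise each edge by arc length $w$, measured from the point of its line nearest to the origin. Then $F$ is a quadratic polynomial in $w$ times $\phi(w)$, so its integral is explicit in terms of the normal density and distribution function. With ranges and contributions rounded, the result is
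\[
\begin{array}{l|l|l}
\text{edge}&\text{range of }w&\text{contribution to }V\\\hline
(-0.06,-0.08)+w(0.8,-0.6)&[-1.458,\,6.414]&0.1500\,b+0.2054\\
(-1.344,0.392)+w(0.28,0.96)&[0.420,\,3.175]&0.0015\,b+0.0181\\
(1.36,1.02)+w(0.6,-0.8)&[-3.025,\,6.186]&0.0683\,b+0.0375
\end{array}
\]
Thus $V>0.219\,b_m+0.26$. This must be compared with
\[
t_m=\frac{6cd^{-3/4}2^{3d/2}}{\kappa_q}=6\cdot2^{3/2}c\,\bigg(\prod_{j=1}^m\frac{4j^2}{4j^2-1}\bigg)^{3/4}.
\]
We have $t_1<1.462$ and $t_2<1.54$, and $t_m<1.653$ for all $m$ because Wallis' product increases to $\pi/2$. Hence $V>1.433>0.98\,t_1$ for $m=1$, $V>1.57>t_2$ for $m=2$, and $V>1.66>t_m$ for $m\ge3$. Lemma~\ref{lem:lower} finishes the proof.
\end{proof}

\end{document}
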